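\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\cat}{{}^\frown}
\newcommand{\Barzdins}{B\={a}rzdi\c{n}\v{s}}
\setenumerate[1]{label={(\arabic*)}}

\begin{document}

\title{\Barzdins' conjecture and learning natural classes in the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The separations between models of learning in the limit are usually witnessed by self-referential classes. \Barzdins{} conjectured that without such tricks there is nothing beyond learning by enumeration, but his formalization of this was refuted by Fulk. We prove the conjecture when ``natural'' means degree-invariant on a cone, as in the work of Akbari and Harrison-Trainor on PAC learning. For natural classes of functions, the explanatory, behaviourally correct, bounded anomaly and team models all collapse to enumeration. For natural classes of c.e.\ languages, explanatory and vacillatory learning, with or without anomalies, reduce to learning a fixed class with no computability requirement. The proof establishes a new case of the strong ergodicity problem for Martin's measure. On the other hand, we construct a natural class of languages which is behaviourally correctly learnable but is not learnable in any of the explanatory or vacillatory models.
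\end{abstract}

\section{Introduction}

In Gold's model of learning in the limit \cite{Gold}, a learner sees more and more of a computable function, or of a c.e.\ language, and must eventually find a program for it. The basic method is \emph{learning by enumeration}: go through a computable list of candidates and keep the first which fits the data. Not everything learnable can be learned in this way. The standard counterexample is the class of self-describing functions
\[ \{h : h(0) \text{ is the number of a program for } h\}. \]
Similar classes separate a large number of learning models \cite{CaseSmith,Case,JORS}. They are unsatisfying, because the data simply contain the answer, written in an arbitrary numbering of programs.

\Barzdins{} conjectured that such coding is the only way to get beyond enumeration. He proposed to exclude it by asking that a class remain learnable under computable transformations of its members; see \cite{Tour} for the history. In that form the conjecture was refuted by Fulk \cite{Fulk}, and many hierarchies survive \cite{JSW}. Ott and Stephan \cite{OS} recovered the conjecture for explanatory learning by requiring one learner to handle all primitive recursive transformations at once. Even then it fails for behaviourally correct learners and for teams. A related project is that of Case and K\"otzing \cite{CK}, who distinguish topological from computational separations.

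Akbari and Harrison-Trainor \cite{AHT} met the same difficulty in computable PAC learning, and proposed a different test, taken from Martin's conjecture. A natural class has a relativization $\mc H_x$ to each oracle $x$, and $\mc H_x$ should depend only on the Turing degree of $x$. One then asks what holds \emph{on a cone}, that is, for all sufficiently powerful $x$. They showed that, under mild hypotheses, natural PAC learnable classes are computably learnable. The reason is that PAC learnability depends on which finite patterns occur in a class, and these stabilize on a cone.

Learning in the limit is not decided by finite patterns: the eventually zero functions are learnable, the computable functions are not, and both classes realize every pattern. Nevertheless we determine, for each of the standard explanatory, vacillatory and behaviourally correct models, whether a natural learnable class can depend on the oracle at all. We first give informal statements.

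\begin{theorem}[Informal]\label{inf:functions}
If a natural class of computable functions is learnable in the limit, even by a finite team of behaviourally correct learners with boundedly many anomalies, then it is learnable by enumeration.
\end{theorem}

\noindent This is \Barzdins' conjecture on a cone (Theorem \ref{thm:functions}). It follows from a dichotomy: a natural class of computable functions is either a fixed countable set or contains an effective copy of all the computable sets. Nothing like it holds for unboundedly many anomalies, since Harrington showed that all computable functions are then learnable \cite{CaseSmith}.

Languages are harder, since the oracle can enumerate them but cannot decide them, and the proof of the dichotomy breaks down.

\begin{theorem}[Informal]\label{inf:languages}
In each explanatory or vacillatory model, with or without anomalies, a natural class of c.e.\ languages is computably learnable from positive data if and only if it does not depend on the oracle and is learnable by an arbitrary function.
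\end{theorem}

\noindent This is Theorem \ref{thm:languages}. Its proof leads to a problem in descriptive set theory. Martin's conjecture implies that every Borel homomorphism from Turing equivalence to equality modulo finite sets is constant, modulo finite sets, on a cone; see Thomas \cite{Thomas} and \cite{MSS}. As far as we know, it is open whether this \emph{strong ergodicity} of Martin's measure can be proved outright. We prove the case that we need (Theorem \ref{thm:ergodic}).

\begin{theorem}[Informal]\label{inf:ergodic}
If a set which is c.e.\ in $x$ depends, up to finite differences, only on the Turing degree of $x$, then on a cone and up to finite differences it does not depend on $x$.
\end{theorem}

\noindent The closest earlier results are the theorem of Slaman and Steel \cite{SS} on invariant functions whose values are strictly below $x$, and a recent theorem of Liu \cite{Liu}, following Steifer \cite{Steifer}, which bounds the growth of such homomorphisms. A special case of Liu's theorem is one step of our proof.

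There remain the behaviourally correct models for languages. Here the expected collapse is false.

\begin{theorem}[Informal]\label{inf:bc}
There is a natural class of c.e.\ languages which is behaviourally correctly learnable without anomalies, but not learnable in any explanatory or vacillatory model.
\end{theorem}

\noindent This is Theorem \ref{thm:bc}. So the gap between converging to a grammar and converging to a language is not an artifact of coding.

\section{Preliminaries and notation}

\subsection{Classical learning in the limit}

Our reference is \cite{JORS}. For $a\in\N$, we write $A=^aB$ if the sets or partial functions $A,B$ differ in at most $a$ places, and $A=^*B$ if they differ in finitely many. ``Almost all'' means all but finitely many.

A \emph{language} is a set $L\subseteq\N$. A \emph{text} for $L$ is an infinite sequence of numbers and pause symbols in which the numbers appearing are exactly the members of $L$. Fix any sequence $(U_i)_{i\in\N}$ of languages to serve as hypotheses. A \emph{learner} is a total function $M$ from finite sequences to $\N$. Its \emph{conjectures} on a text are its values on the initial segments of the text.

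\begin{definition}
Let $a\in\N\cup\{*\}$. The learner $M$ \emph{TxtBC$^a$-learns} $L$ if, on every text for $L$, almost all of its conjectures $i$ satisfy $U_i=^aL$. It \emph{TxtFex$^a$-learns} $L$ if moreover it makes only finitely many distinct conjectures on each text for $L$, and \emph{TxtEx$^a$-learns} $L$ if moreover they are eventually constant.
\end{definition}

These are the \emph{behaviourally correct}, \emph{vacillatory} and \emph{explanatory} models with $a$ \emph{anomalies}. We omit $a$ when it is $0$. A class is \emph{classically learnable} in a model if, for some choice of $(U_i)$, a single learner learns all of its members. A \emph{tell-tale} for $L$ in a class $\mc L$ is a finite $D\subseteq L$ such that no $L'\in\mc L$ has $D\subseteq L'\subsetneq L$.

\begin{theorem}[Angluin \cite{Angluin}; see \cite{JORS}]\label{thm:angluin}
A countable class of languages is classically TxtEx-learnable if and only if it is classically TxtBC-learnable, if and only if each of its members has a tell-tale.
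\end{theorem}

\subsection{Computable learning in the limit}

Let $\Phi^x_i$ and $W^x_i$ be the $i$th partial computable function and c.e.\ set relative to $x\in2^\N$. A class of languages is learnable \emph{relative to $x$} if it has an $x$-computable learner with the hypotheses $U_i=W_i^x$. When learning a function $h\colon\N\to\N$, the learner instead sees the initial segments $h\res t$.

\begin{definition}
Let $M$ be an $x$-computable learner and $n\in\N$. Relative to $x$, $M$ \emph{BC$^n$-learns} $h$ if $\Phi^x_{M(h\res t)}=^nh$ for almost all $t$. It \emph{Ex-learns} $h$ if $M(h\res t)$ is eventually constant with a value $i$ such that $\Phi_i^x=h$. A class of functions is \emph{learnable by enumeration} relative to $x$ if it is contained in a uniformly $x$-computable sequence of total functions.
\end{definition}

Learning by enumeration implies Ex-learning \cite{Gold}, which implies BC$^0$-learning. For functions, the versions of Ex-learning with anomalies or vacillation also imply BC$^0$-learning \cite{CaseSmith}, so we need not treat them separately.

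\section{The ``on-a-cone'' approach}

The \emph{cone} above $b$ is $\{x : x\geq_Tb\}$. A countable intersection of cones contains a cone. The following definition is that of \cite{AHT}.

\begin{definition}
A family $x\mapsto\mc H_x$ is \emph{degree-invariant} if $x\equiv_Ty$ implies $\mc H_x=\mc H_y$, and \emph{Borel} if $\{(x,h):h\in\mc H_x\}$ is Borel.
\end{definition}

We speak of a \emph{family of computable functions} if every member of $\mc H_x$ is a total $x$-computable function, and of a \emph{family of c.e.\ languages} if every member is an $x$-c.e.\ set. The family is \emph{learnable on a cone} if $\mc H_x$ is learnable relative to $x$ for all $x$ in some cone. No uniformity in $x$ is assumed.

For example, the $x$-computable increasing functions and the $x$-c.e.\ subgroups of $\mathbb Q$ form degree-invariant families. The self-describing functions can be relativized as $\{h : \Phi^x_{h(0)}=h\}$, which is not degree-invariant. They can also be relativized by ignoring $x$, and then they become learnable by enumeration on a cone.

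\medskip
\noindent\textbf{Convention.} Sections 3 and 4 can be read in ZFC, with all given families, sets and maps Borel. Every game we use is then Borel, and so determined \cite{BorelDet}. (Quantifiers over $\mc H_x$, or over the reals computable from $x$, are number quantifiers.) They can also be read in ZF + DC + AD with no definability assumption.
\medskip

A perfect tree $T\subseteq2^{<\N}$ is \emph{pointed} if each of its paths computes $T$. Let $T(x)$ be the path which turns according to $x(n)$ at its $n$th splitting. If $T$ is pointed and $x\geq_TT$, then $T(x)\equiv_Tx$.

\begin{theorem}[Martin \cite{Martin}; see {\cite[Lemma 3.5]{MSS}}]\label{thm:martin}
Every degree-invariant set contains a cone or is disjoint from a cone. If a cone is the union of countably many sets, then one of them contains all paths of a pointed perfect tree.
\end{theorem}

\begin{remark}\label{rem:spare}
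In all of our games, each move is accompanied by one \emph{spare bit}, which is unrestricted, and $w\in2^\N$ denotes a code for the whole run, including these bits. Suppose that one player follows an $x$-computable strategy, while the other plays an $x$-computable sequence of moves and spells out $x$ in the spare bits. Then $w\equiv_Tx$. This device comes from Martin's proof of Theorem \ref{thm:martin}.
\end{remark}

We need one fact from ergodic theory. Let $\mathbb F_2$ be the free group on two generators, acting by shift on $2^{\mathbb F_2}$ with the fair coin measure.

\begin{theorem}[See \cite{JonesSchmidt} and {\cite[Appendix A]{HK}}]\label{thm:shift}
If $R\colon2^{\mathbb F_2}\to\mc P(\N)$ is measurable and $R(\gamma r)=^*R(r)$ for all $\gamma$ and $r$, then there is $R_0$ such that $R(r)=^*R_0$ with probability one.
\end{theorem}

\noindent If we identify $\mathbb F_2$ computably with $\N$, the shift preserves Turing degrees. So the conclusion holds whenever $r\equiv_Tr'$ implies $R(r)=^*R(r')$.

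\section{Positive results}

\subsection{Classes of computable functions}

An \emph{embedding} is a map $P\colon2^{<\N}\to\N^{<\N}$ such that $P(\rho0)$ and $P(\rho1)$ are always incompatible extensions of $P(\rho)$. For $u\in2^\N$ let $P(u)=\bigcup_nP(u\res n)$. We say that a class is \emph{$x$-perfect} if there is an $x$-computable embedding $P$ such that $P(u)$ is in the class for every $u\leq_Tx$.

\begin{theorem}\label{thm:dichotomy}
Let $\mc H_x$ be a degree-invariant family of computable functions. Either $\mc H_x$ is constant on a cone, or $\mc H_x$ is $x$-perfect for all $x$ on a cone.
\end{theorem}

\begin{proof}
We add spare bits to Davis's perfect set game \cite{Davis}. Beginning with the empty string, in each round I offers two incompatible extensions of the current string, and II chooses one to be the new current string. Let $h$ be the union of the chosen strings. Player I wins if $h\in\mc H_w$.

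Suppose that I has a winning strategy $\sigma$, and let $x\geq_T\sigma$. Let $P(\rho)$ be the current string after II makes the choices $\rho$ against $\sigma$, with spare bits from $x$. If II's choices are given by $u\leq_Tx$, then $w\equiv_Tx$, and so $P(u)\in\mc H_w=\mc H_x$.

Suppose that II has a winning strategy $\tau$. Let $\pi$ be a position consistent with $\tau$, with I to move, and let $c$ be a bit. Say that $(\pi,c)$ \emph{rejects} $h$ if $h$ extends the current string, but whatever I offers with spare bit $c$, the string chosen by $\tau$ is not an initial segment of $h$. A pair rejects at most one function, since given two, I could offer incompatible initial segments of them.

If $x\geq_T\tau$, then every $h\in\mc H_x$ is rejected by some pair. Otherwise I could play the spare bits $x$ and search in each round for an offer keeping the current string on $h$. As $h\leq_Tx$, this run has $w\equiv_Tx$, and I wins it. So $\bigcup_{x\geq_T\tau}\mc H_x$ is countable. For each $h$ in this union, the truth value of ``$h\in\mc H_x$'' is constant on a cone. On the intersection of these cones with the cone above $\tau$, $\mc H_x$ is constant.
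\end{proof}

\begin{remark}\label{rem:many}
If $P$ is an $x$-computable embedding and $p\in2^{<\N}$, then the functions $P(p\cat u)$ for $u\leq_Tx$ lie in infinitely many $=^*$-classes. Indeed, given $x$-computable $h_1,\ldots,h_k$, we can treat them cyclically and at each splitting choose a side which makes a new disagreement with the current $h_i$.
\end{remark}

\begin{theorem}\label{thm:functions}
For a degree-invariant family $\mc H_x$ of computable functions, the following are equivalent.
\begin{enumerate}
\item $\mc H_x$ is constant on a cone.
\item $\mc H_x$ is learnable by enumeration on a cone.
\item $\mc H_x$ is Ex-learnable on a cone.
\item For all $x$ on a cone there is $n$ such that $\mc H_x$ is a finite union of classes which are BC$^n$-learnable relative to $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (1) holds, the constant class is countable, and a listing of it is computable on a cone. So (1) implies (2), and (2)$\Rightarrow$(3)$\Rightarrow$(4) is immediate. By Theorem \ref{thm:dichotomy}, it remains to show that $x$-computable learners $M_1,\ldots,M_k$ cannot between them BC$^n$-learn an $x$-perfect class.

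Let $P$ be the embedding. Above any node there are uncountably many paths, so two of them have images which differ infinitely often. By an $x$-computable search we can therefore thin out $P$ so that $P(\rho0)$ and $P(\rho1)$ always disagree in at least $2n+1$ places.

Say that $M$ is \emph{caught} at the node $\rho i$ if $\Phi^x_{M(P(\rho))}$ converges and disagrees with $P(\rho i)$ in at least $n+1$ places. This is an $x$-c.e.\ condition. If $M$ learns $P(u)$, then for almost all $\rho i\prec u$ it is not caught at $\rho i$, but is caught at $\rho(1-i)$.

Treating the learners in turn, find a node $\rho_0$ above which each learner is either never caught or caught at a dense set of nodes. Build an $x$-computable $u\succ\rho_0$ along which each learner of the second kind is caught infinitely often. Then $P(u)$ is in the class, and no learner of either kind learns it.
\end{proof}

\subsection{C.e.\ sets which are invariant modulo finite differences}

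\begin{theorem}\label{thm:ergodic}
Let $K\colon2^\N\to\mc P(\N)$ be such that $K(x)$ is c.e.\ in $x$, and $x\equiv_Ty$ implies $K(x)=^*K(y)$. Then there is a set $K_0$ such that $K(x)=^*K_0$ on a cone.
\end{theorem}

The idea is to extract from a game a fixed notion of ``small finite set''. The tails of $K(x)$ will be arbitrarily small, and $K(x)$ will almost contain the union of any $x$-computable sequence of sufficiently small sets. If $x$ can compute how quickly the tails become small, these two facts determine $K(x)$.

The required rate comes from the next proposition. For Borel maps it follows from Liu's \cite[Theorem 1.12]{Liu}. We include a short proof.

\begin{proposition}\label{prop:growth}
Suppose that each $g_x\colon\N\to\N$ is nondecreasing, and that $x\equiv_Ty$ implies $g_x=^*g_y$. Then for all $x$ on a cone, $g_x$ is bounded by an $x$-computable function.
\end{proposition}

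\begin{proof}
Let $R(x)=\{n+g_x(n):n\in\N\}$. Its $=^*$-class depends only on the degree of $x$. Consider the game in which I plays the $a_j$ and II plays the $b_j$ in a sequence
\[ a_0<b_0<a_1<b_1<\cdots. \]
Round $j$ is \emph{good} for a set $R$ if $R$ meets $[a_j,b_j)$ and misses $[b_j,a_{j+1})$. Player II wins if infinitely many rounds are good for $R(w)$.

We claim that no strategy $\sigma$ for II is winning. Choose $r\in2^\N$ at random, and let I play the spare bits $\sigma\oplus r$. In round $j$, player I computes $2^j$ candidate moves $a^i$ and the replies $b^i$ of $\sigma$ to them, so that
\[ a^1<b^1<a^2<b^2<\cdots<a^{2^j}<b^{2^j} \]
and $a^1$ exceeds all candidates and replies from earlier rounds. He selects a candidate using the bits of $r$ in $[j^2,j^2+j)$. The candidates depend only on $r\res j^2$, so the selection is uniform given the candidates.

The run has $w\equiv_T\sigma\oplus r$. By Theorem \ref{thm:shift} there is a fixed $R_0$ with $R(w)=^*R_0$ almost surely. Since $a_{j+1}>b^{2^j}$, round $j$ can be good for $R_0$ only if I selects the last candidate whose interval $[a^i,b^i)$ meets $R_0$. This has probability at most $2^{-j}$. By the Borel--Cantelli lemma, I wins almost surely, proving the claim.

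So I has a winning strategy $\tau$. Given $x\geq_T\tau$, we play as II in two runs against $\tau$, with spare bits $x$ in both. Write $a'_j,b'_j$ for the moves in the second run. Alternating between the runs, choose the least legal $b_j>a'_j$, and then the least legal $b'_j>a_{j+1}$. Each of the intervals
\[ [a_0,b_0),\ [a'_0,b'_0),\ [a_1,b_1),\ [a'_1,b'_1),\ \ldots \]
begins before the previous one ends, so they cover almost all of $\N$.

Both runs have the degree of $x$, so only finitely many rounds of either are good for $R(x)$. Thus for almost all $m\in R(x)$, if $m\in[a_j,b_j)$ then the next element of $R(x)$ is less than $a_{j+1}$, and similarly in the second run. This bounds each element of $R(x)$ by an $x$-computable function of the previous one. Iterating gives an $x$-computable bound on $g_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
Consider the following game. At move $t$, player I offers a finite set $E_t\subseteq[t,\infty)$, which II accepts or declines.
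\begin{itemize}
\item If II accepts infinitely often, she wins if and only if almost all accepted offers are subsets of $K(w)$.
\item If II accepts finitely often, I wins if and only if almost all offers are subsets of $K(w)$.
\end{itemize}
Since $E_t\subseteq[t,\infty)$, we may replace $K(w)$ here by $K(x)$ for any $x\equiv_Tw$.

Suppose that I had a winning strategy $\sigma$, and let $x\geq_T\sigma$. Player II plays the spare bits $x$. From any position so reached, declining forever would give a run of the degree of $x$, in which almost all offers must be subsets of $K(x)$. As $K(x)$ is $x$-c.e., she can simulate this continuation until she finds such an offer. She declines until that offer is made, accepts it, and repeats. The resulting run has the degree of $x$ and she wins it, a contradiction. So II has a winning strategy $\tau$.

A \emph{start} is a pair $p=(\pi,c)$, where $c$ is a bit and $\pi$ is a position consistent with $\tau$ which is empty or ends with an acceptance. Let $\mc S_p$ consist of the finite sets $E$ for which I can continue from $\pi$, with first spare bit $c$, so that $\tau$ accepts again and the first offer it accepts contains $E$. We call such a continuation, ending at that acceptance, a \emph{witness}. Code starts by numbers, and let $\mc S^n$ consist of the finite sets which are in $\mc S_p$ for all starts $p\leq n$. These families decrease with $n$ and are uniformly computable from the Turing jump $\tau'$. From now on, let $x\geq_T\tau'$.

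\medskip
\noindent\textbf{Claim 1.} \emph{For each $n$ there is $m$ such that all finite subsets of $K(x)\cap[m,\infty)$ are in $\mc S^n$.}
\medskip

It is enough to prove this for a single $\mc S_p$, where $p=(\pi,c)$. If it fails, then for each $t$ we can $x$-computably find a finite $E_t\subseteq K(x)\cap[t,\infty)$ which is not in $\mc S_p$. Let I make these offers after $\pi$, with spare bits $c\cat x$. By the definition of $\mc S_p$, the strategy $\tau$ never accepts again. The run has the degree of $x$, so I wins. This contradiction proves the claim.

\medskip
Let $g_x(n)$ be the least $m\geq n$ as in Claim 1, and let $g_x=0$ off the cone above $\tau'$. The function $g_x$ is nondecreasing. On this cone $g_x(n)$ depends only on $n$ and $K(x)\cap[n,\infty)$, so Proposition \ref{prop:growth} applies. Thus, for $x$ on a smaller cone, there is an $x$-computable $G\geq g_x$. Fix such $x$ and $G$.

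There is a $\tau'$-computable function $\ell$, with $\ell(n)\geq n$, such that for each start $p\leq n$ and each $E\in\mc S_p$ with $E\subseteq[0,n)$, some witness ends in a position whose two starts are both at most $\ell(n)$. Let $n_0$ bound the two starts at the empty position, and put
\[ k_0=G(n_0),\qquad n_{i+1}=\ell(k_i),\qquad k_{i+1}=G(n_{i+1})+1. \]
Then $n_i\leq k_i\leq n_{i+1}<k_{i+1}$. Let
\[ J_i=[k_i,k_{i+1}),\qquad \mc C_i=\{E\subseteq J_i : E\in\mc S^{n_i}\}. \]
The finite families $\mc C_i$ are uniformly $x$-computable. Since $k_i\geq g_x(n_i)$, we have
\begin{equation}\label{eq:block}
K(x)\cap J_i\in\mc C_i\quad\text{for all } i.
\end{equation}

\noindent\textbf{Claim 2.} \emph{If $(F_i)$ is an $x$-computable sequence with $F_i\in\mc C_i$, then $F_i\subseteq K(x)$ for almost all $i$.}
\medskip

We treat the even $i$; the odd $i$ are handled by a second run in the same way. We build a run against $\tau$. At step $j$, with $i=2j$, we have a position $\pi$ whose two starts are at most $n_i$. Then $F_i\in\mc S_{(\pi,x(j))}$, and $F_i\subseteq[0,k_{i+1})$. Search for a witness whose final position has both starts at most $\ell(k_{i+1})=n_{i+2}$, and extend $\pi$ by it.

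The run is $x$-computable. It also computes $x$, whose bits are I's first spare bit and his spare bits immediately following acceptances. Player II accepts infinitely often and wins, so almost all accepted offers are subsets of $K(x)$. The $j$th accepted offer contains $F_{2j}$, which proves the claim.

\medskip
Now choose $F_i$, $x$-computably, to be a maximal element of $\mc C_i$ under inclusion. By Claim 2, $F_i\subseteq K(x)\cap J_i$ for almost all $i$. By \eqref{eq:block} and maximality, equality holds for these $i$. Hence $K(x)$ is $x$-computable, for all $x$ on a cone.

Finally, on this cone let $\mc H_x$ consist of the characteristic functions of the finite variants of $K(x)$, and off it let $\mc H_x=\varnothing$. This is a degree-invariant family of computable functions, and by Remark \ref{rem:many} it is never $x$-perfect. By Theorem \ref{thm:dichotomy} it is constant on a cone.
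\end{proof}

\subsection{Classes of c.e.\ languages}

\begin{theorem}\label{thm:languages}
Let $\mc H_x$ be a degree-invariant family of c.e.\ languages. Fix one of the models TxtEx$^a$ or TxtFex$^a$, where $a\in\N\cup\{*\}$. Then $\mc H_x$ is learnable on a cone if and only if there is a classically learnable class $\mc L$ such that $\mc H_x=\mc L$ on a cone.
\end{theorem}

We use the learner only through the following version of the locking sequence argument of Blum and Blum \cite{BB}. It needs no determinacy.

\begin{proposition}\label{prop:lock}
Let $\Lambda(u)$ be c.e.\ in $x\oplus u$, uniformly in $u$. If $\{\Lambda(u):u\leq_Tx\}$ is TxtFex$^*$-learnable relative to $x$, then there is $p\in2^{<\N}$ such that the sets $\Lambda(p\cat u)$ for $u\leq_Tx$ lie in finitely many $=^*$-classes.
\end{proposition}

\begin{proof}
Take an $x$-computable monotone map $p\mapsto\alpha_p$ to finite sequences such that $\bigcup_{p\prec u}\alpha_p$ is always a text for $\Lambda(u)$. Let $O(p)$ be the finite set of conjectures which the learner makes on initial segments of $\alpha_p$. If every $p$ had an extension $q$ with $O(q)\neq O(p)$, we could build $u\leq_Tx$ on whose text the learner makes infinitely many distinct conjectures. So some $p$ has no such extension. For $u\leq_Tx$, we then have $\Lambda(p\cat u)=^*W_i^x$ for some $i\in O(p)$.
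\end{proof}

\begin{proposition}\label{prop:decidable}
Let $\mc H_x$ be a degree-invariant family of c.e.\ languages which is TxtFex$^*$-learnable on a cone. Then for all $x$ on a cone, every member of $\mc H_x$ is $x$-computable.
\end{proposition}

\begin{proof}
Suppose not. By Theorem \ref{thm:martin} there is a cone on which $\mc H_x$ is learnable and has a member which is not $x$-computable. By the same theorem there are $e$ and a pointed perfect tree $T_0$, with paths in this cone, such that $W_e^y$ is such a member of $\mc H_y$ for every path $y$. Let
\[ \Lambda(z,u)=W_e^{T_0(z\oplus u)}. \]
Whenever $z\oplus u\geq_TT_0$, this set is in $\mc H_{z\oplus u}$ and is not computable from $z\oplus u$.

For each $z\geq_TT_0$, Proposition \ref{prop:lock} applies to $u\mapsto\Lambda(z,u)$. So by Theorem \ref{thm:martin} there are a string $p$ and a pointed perfect tree $T_1\geq_TT_0$ such that, for every path $z$ of $T_1$, the sets $\Lambda(z,p\cat u)$ for $u\leq_Tz$ lie in finitely many $=^*$-classes.

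Next, for each $u\geq_TT_1$, Proposition \ref{prop:lock} applies to $z\mapsto\Lambda(T_1(z),p\cat u)$. So there are a string $q$ and a pointed perfect tree $T_2\geq_TT_1$ such that, for every path $u$ of $T_2$, the sets $\Lambda(T_1(q\cat z),p\cat u)$ for $z\leq_Tu$ lie in finitely many $=^*$-classes.

Given $x\geq_TT_2$, form the matrix with rows and columns indexed by the reals $z,u\equiv_Tx$, whose $(z,u)$ entry is the $=^*$-class of
\[ \Lambda\big(T_1(q\cat z),\,p\cat T_2(u)\big). \]
The matrix depends only on the degree of $x$. Its entries are classes of $x$-c.e.\ sets which are not $x$-computable. Each row and each column contains only finitely many distinct entries.

Call a set of entries a \emph{transversal} if it contains an entry from every row. The entries of any column form a finite transversal. Let $k\geq1$ be the least size of a transversal. Fixing an enumeration of the rows, every transversal of size $k$ can be obtained in $k$ steps, each of which chooses an entry from the first row not yet met. There are finitely many choices at each step, so there are finitely many transversals of size $k$. Their union is a finite nonempty set of $=^*$-classes which depends only on the degree of $x$.

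Let $A_1,\ldots,A_m$ be the representatives of these classes with least $x$-c.e.\ indices. For $j\geq1$ let
\[ K_j(x)=\{n : n \text{ belongs to at least $j$ of } A_1,\ldots,A_m\}, \]
and let $K_j(x)=\varnothing$ off the cone above $T_2$. Each $K_j$ satisfies the hypotheses of Theorem \ref{thm:ergodic}. So for all $x$ on a cone, every $K_j(x)$ is $x$-computable. Such an $x$ can compute how many of $A_1,\ldots,A_m$ contain a given $n$, and can then find out which ones by enumerating them. Thus $A_1$ is $x$-computable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:languages}]
Suppose that $\mc H_x=\mc L$ on a cone, where $\mc L$ is classically learned by $M$ with the hypotheses $(U_i)$. Then $\mc L$ is learnable relative to any $x$ computing $M$ and $\bigoplus_iU_i$.

Conversely, suppose that $\mc H_x$ is learnable on a cone, and hence TxtFex$^*$-learnable on a cone. By Proposition \ref{prop:decidable}, after identifying sets with their characteristic functions and making the family empty off a cone, we may apply Theorem \ref{thm:dichotomy}. By Proposition \ref{prop:lock} and Remark \ref{rem:many}, an $x$-perfect class is not TxtFex$^*$-learnable relative to $x$. So $\mc H_x$ is equal to a fixed class $\mc L$ on a cone. A learner for $\mc L$ relative to an oracle is in particular a classical learner.
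\end{proof}

Together with Theorem \ref{thm:angluin}, this collapses Case's vacillation hierarchy \cite{Case} for exact learning.

\begin{corollary}
A degree-invariant family of c.e.\ languages is TxtFex-learnable on a cone if and only if it is TxtEx-learnable on a cone, if and only if on a cone it is a fixed class all of whose members have tell-tales.
\end{corollary}

For decidable languages, behaviourally correct learning collapses too.

\begin{corollary}\label{cor:bc}
Let $\mc H_x$ be a degree-invariant family of $x$-computable languages. If it is TxtBC-learnable on a cone, then it is constant and TxtEx-learnable on a cone.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:angluin}, \ref{thm:dichotomy} and \ref{thm:languages}, it is enough to show that no $x$-computable $M$ can TxtBC-learn an $x$-perfect class. Relabelling the embedding $P$, we can compute for each $\rho$ a number $m_\rho$ with $P(\rho i)(m_\rho)=i$ for $i=0,1$. Let $\alpha_\rho$ have $n$th entry $n$ if $P(\rho)(n)=1$, and a pause if $P(\rho)(n)=0$. Since $M$ learns $P(\rho\cat111\cdots)$, every $\rho$ has an extension $\rho'$ with $m_{\rho'}\in W^x_{M(\alpha_{\rho'})}$. Repeatedly find such a $\rho'$ and pass to $\rho'0$. This produces a member of the class, and a text for it on which $M$ is wrong infinitely often.
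\end{proof}

\section{Negative results}

We now show that Corollary \ref{cor:bc} fails for c.e.\ languages. In particular Theorem \ref{thm:languages} fails for every model TxtBC$^a$. No determinacy is used in this section.

\begin{theorem}\label{thm:bc}
There is a degree-invariant Borel family $\mc H_x$ of c.e.\ languages, not constant on any cone, such that for every $x$ the class $\mc H_x$ is TxtBC-learnable but not TxtFex$^*$-learnable relative to $x$.
\end{theorem}

The learner will follow all candidate programs at once, ordered by priority. The languages are arranged so that anything enumerated by a wrong candidate, while the right one is delayed, belongs to the target anyway.

\begin{proof}
Assume that $\Phi_0^y(0)=0$ for all $y$, and let
\[ \beta^y(n)=\max\{\Phi_e^y(0) : e\leq n \text{ and } \Phi_e^y(0) \text{ halts}\}. \]
Fix a computable $q$, with $q(n)\geq n$, such that for all $e,j\leq n$ the functional $y\mapsto\Phi_e^{\Phi_j^y}$ has an index at most $q(n)$. Thus if $z\leq_Ty$, then $\beta^z(n)\leq\beta^y(q(n))$ for almost all $n$.

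Identify $\N$ with $2^{<\N}\times\N$, and call $|\sigma|$ the \emph{level} of $(\sigma,i)$. Define
\[ L_y=\{(\sigma,i) : i\leq\beta^y(|\sigma|)\}\ \cup\ \{(\sigma,i) : \sigma\prec y \text{ and } i\leq\beta^y(q(|\sigma|))+1\} \]
and
\[ \mc H_x=\{L_y : y\equiv_Tx\}. \]
Each $L_y$ is infinite, has finite levels, and is c.e.\ uniformly in $y$. So $\mc H_x$ is a degree-invariant Borel family of c.e.\ languages. By considering the elements $(y\res n,\,\beta^y(q(n))+1)$, we see that
\begin{equation}\label{eq:anti}
\text{if } z\leq_Ty \text{ and } z\neq y, \text{ then } L_y\setminus L_z \text{ is infinite.}
\end{equation}
In particular $\mc H_z$ and $\mc H_y$ are disjoint when $z<_Ty$. Also the members $L_{x\oplus u}$ of $\mc H_x$, for $u\leq_Tx$, lie in distinct $=^*$-classes. By Proposition \ref{prop:lock}, $\mc H_x$ is not TxtFex$^*$-learnable relative to $x$.

Now we build a TxtBC-learner. Let $V^x_{e,s}$ be the finite set obtained as follows. Take the longest binary initial segment $\eta$ of $\Phi_e^x$ computed by stage $s$, and run the uniform enumeration of $L_y$ for $|\eta|$ steps with $\eta$ in place of $y$. These sets increase with $s$. Their union $V^x_e$ is $L_z$ if $\Phi_e^x=z\in2^\N$, and is finite otherwise.

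\medskip
\noindent\textbf{Claim.} \emph{There is a computable function $f$ with the following property. If $y=\Phi_e^x$ and $x\leq_Ty$, then for almost all $k$, level $k$ of $L_y$ is contained in $V^x_{e,s}$ for $s=\beta^y(f(k))$.}
\medskip

Given $k,j,e,e_1,e_2$, consider the program which, with oracle $y$, computes $v_1=\Phi^y_{e_1}(0)$ and $v_2=\Phi^y_{e_2}(0)$, and outputs the least $s$ such that
\[ \{(\sigma,i):|\sigma|=k,\ i\leq v_1\}\cup\{(y\res k,i):i\leq v_2+1\}\ \subseteq\ V_{e,s}^{\Phi_j^y}. \]
Let $f(k)$ be the largest index of these programs for $j,e,e_1,e_2\leq q(k)$. Suppose that $x=\Phi_j^y$ and $k\geq j,e$. Choose $e_1,e_2\leq q(k)$ which give $v_1=\beta^y(k)$ and $v_2=\beta^y(q(k))$. The set on the left is then level $k$ of $L_y$. So the program halts, and its output is at most $\beta^y(f(k))$. This proves the claim.

\medskip
On a data sequence of length $t$ whose set of entries, other than pauses, is $D$, the learner conjectures the following $x$-c.e.\ set. It consists of $D$ together with all $(\sigma,i)$ for which there are $e$ and $s\geq\max(t,i)$ such that
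\begin{enumerate}
\item $D\cup\{(\sigma,i)\}\subseteq V^x_{e,s}$; and
\item for each $e'<e$, the set $D\setminus V^x_{e',s}$ has an element whose level $k$ satisfies $f(k)\leq|\sigma|$.
\end{enumerate}

Fix $y\equiv_Tx$ and any text for $L_y$. Let $e^*$ be least with $\Phi^x_{e^*}=y$. For each $e<e^*$, either $V_e^x$ is finite or \eqref{eq:anti} applies, so we can choose $d_e\in L_y\setminus V_e^x$. Let $n_0$ bound the values of $f$ on the levels of these $d_e$. Let $k_0$ be such that the conclusion of the claim holds for $e^*$ and all $k\geq k_0$. For all sufficiently large $t$:
\begin{itemize}
\item $D$ contains each $d_e$ and all elements of $L_y$ of level less than $n_0$;
\item $V^x_{e^*,t}$ contains all elements of $L_y$ of level less than $k_0$.
\end{itemize}
We check that for such $t$ the conjecture is exactly $L_y$.

An element of $L_y$ of level less than $n_0$ is in $D$. Any other element of $L_y$ satisfies (1) and (2) with $e=e^*$ and $s$ large, the elements $d_{e'}$ witnessing (2).

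Conversely, suppose that $(\sigma,i)$ satisfies (1) and (2) with $e$ and $s$. We cannot have $e<e^*$, since $d_e\in D$. If $e=e^*$, then $(\sigma,i)\in L_y$ by (1). If $e>e^*$, then (2) gives an element of $L_y\setminus V^x_{e^*,s}$ of some level $k$ with $f(k)\leq|\sigma|$. As $s\geq t$, we have $k\geq k_0$. By the claim,
\[ i\leq s<\beta^y(f(k))\leq\beta^y(|\sigma|), \]
and so again $(\sigma,i)\in L_y$.
\end{proof}

The example depends on the fact that $L_y$ almost contains every $y$-computable set with finite levels whose levels $y$ can list. We do not know how far this is typical.

\begin{question}
Is there a combinatorial characterization of the degree-invariant families of c.e.\ languages which are TxtBC-learnable on a cone?
\end{question}

The proof of Theorem \ref{thm:ergodic} uses the enumeration of $K(x)$ twice, once against each player. The next case of the strong ergodicity problem therefore seems to need a new idea.

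\begin{question}
Does Theorem \ref{thm:ergodic} hold if we assume only that $K(x)\leq_Tx'$?
\end{question}

\end{document}
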